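# Statistical Complexity of Convex–Concave Minimax Learning from Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy evaluation and other minimax learning problems are often solved from a single trajectory. Known dimension-free guarantees for the duality gap multiply the independent-data sample size by the mixing time $T$, even when gradients decorrelate on a much shorter scale $\tau$. We show that this product is unnecessary and determine what replaces it. For Lipschitz convex–concave losses, first-order methods need

$$\widetilde\Theta\big(\tau\epsilon^{-2}+\min\{T,\ \tau\epsilon^{-4}\}\big)$$

observations to reach duality gap $\epsilon$. We also find the exact exponent in the transition between the two regimes. If observations $T$ steps apart are independent and $n=KT$, the optimal gap is $(\tau/n)^{K/(2K+2)}$, up to a factor depending only on $K$. The upper bounds are attained by restarted stochastic gradient descent–ascent. The lower bounds allow randomization and arbitrarily many passes over the data.

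## 1 Introduction

Bellman-residual methods for policy evaluation, distributionally robust learning and equilibrium estimation all lead to stochastic saddle-point problems. Their data often come from one run of a dynamical system, so consecutive observations are dependent.

Two numbers measure this dependence. The *mixing time* $T$ is the lag after which the future is nearly independent of the past. The *covariance factor* $\tau$ is the normalized sum of gradient autocovariances at a fixed parameter, and it governs the accuracy of a gradient average. We always have $\tau=O(T)$, but the ratio can be arbitrarily large. A lazy random walk on a bounded-degree expander with $N$ vertices has $\tau=O(1)$ and $T\asymp\log N$.

General guarantees pay for $T$ multiplicatively. This holds for convex minimization (Duchi et al., 2012), convex–concave problems (Y. Wang et al., 2017) and monotone variational inequalities (Beznosikov et al., 2023). The lower bounds in this literature allow $\tau\asymp T$, so they do not show which number is responsible. Ziemann et al. (2024) remove this sample-size deflation for the square loss, using the complexity and moment structure of the hypothesis class.

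For minimax problems, Kang and Jang (2025) obtain a bound in terms of the covariance factor alone. They evaluate the empirical gradient at one fixed population optimum and convert its norm into a distance. The conversion needs smoothness, Polyak–Łojasiewicz (PL) inequalities and quadratic growth (QG). A general convex–concave problem has none of these properties, which leaves the following question:

> *How long must a dependent trajectory be before a small duality gap can be learned from it?*

**Contributions.** We answer this question for first-order methods in high dimension. Table 1 gives the comparison.

1. We prove that $\widetilde O(\tau\epsilon^{-2}+T)$ observations suffice, without smoothness. With no mixing assumption at all, $O(\tau\epsilon^{-4})$ suffice. The smaller of these bounds is optimal up to logarithms (Theorem 5).
2. We determine the optimal exponent for a trajectory of $K$ mixing times. It is $1/4,\ 1/3,\ 3/8,\dots$ for $K=1,2,3,\dots$ (Theorem 4).
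3. We show that the purely additive bound $O(\tau\epsilon^{-2}+T)$ is false. A leading term $\widetilde O(\tau\epsilon^{-2})$ requires $\Omega(\sqrt{\log(1/\epsilon)})$ mixing times (Theorem 5).

**Technical Sketch.** We use the one-point comparison of Kang and Jang in both directions. For the upper bound, regularization supplies the missing growth condition. Each of $K$ separated blocks then locates one population proximal point, at a cost governed by $\tau$. For the lower bound, we build a game with strategies indexed by subsets of the data. Correcting the error due to one subset creates a smaller error attached to a larger subset. The one-point comparison shows that this game has small gradient variance everywhere.

**Table 1.** Observations needed for accuracy $\epsilon$, with unit diameter and gradient bound.

| Work | Problem | Observations |
|---|---|---|
| Duchi et al. (2012) | convex minimization | $\widetilde O(T\epsilon^{-2})$ |
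| Y. Wang et al. (2017) | smooth convex–concave | $\widetilde O(T\epsilon^{-2})$ |
| Beznosikov et al. (2023) | monotone, $L$-Lipschitz mean operator | $\widetilde O(T\epsilon^{-2}+TL\epsilon^{-1})$ |
| Kang and Jang (2025) | smooth, PL and QG; primal risk | $O(\tau\epsilon^{-1})$ for fixed geometry |
| **This paper** | convex–concave, possibly nonsmooth | $\widetilde\Theta(\tau\epsilon^{-2}+\min\{T,\tau\epsilon^{-4}\})$ |

## 2 Setup and Backgrounds

### 2.1 Minimax learning with dependent data

Let $\mathcal U=\mathcal W\times\mathcal V$ be a compact convex subset of a Euclidean space, with diameter at most $D$. Write $u=(w,v)$. The observations $Z_1,\dots,Z_n$ have a common marginal $\pi$. For a loss $f$ that is measurable and integrable in $z$, define

$$F(u)=\mathbb E_\pi f(u;Z),\qquad \operatorname{Gap}(u)=\max_{v'\in\mathcal V}F(w,v')-\min_{w'\in\mathcal W}F(w',v).$$

Let $\mathcal A(u;z)=\partial_wf(u;z)\times\partial_v(-f)(u;z)$, and define $\mathcal A(u)$ from $F$ in the same way. We use three conditions.

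**(C1) Geometry.** Each $f(\cdot;z)$ is finite on the ambient space, convex in $w$ and concave in $v$. For $u\in\mathcal U$, every element of $\mathcal A(u;z)$ has norm at most $G$.

**(C2) Covariance factor.** Fix any $u\in\mathcal U$ and any measurable selection $g(z)\in\mathcal A(u;z)$, and put $\xi_i=g(Z_i)-\mathbb E_\pi g$. Then, for every $i$,

$$\sum_j|\mathbb E\langle\xi_i,\xi_j\rangle|\le\tau G^2.$$

**(C3) Mixing.** Let $\beta(b)$ be the supremum over $i$ of the total variation distance between the law of $(Z_{\le i},Z_{\ge i+b})$ and the product of its two marginals. Then $\beta(b)\le2^{-\lfloor b/T\rfloor}$ for an integer $T\ge1$.

We call the data *$T$-dependent* if $\beta(T)=0$. A stationary Markov chain satisfies (C3) with its usual mixing time (Levin and Peres, 2017). If it is reversible with inverse absolute spectral gap $t_{\rm rel}$, its lag-$k$ covariance is at most $G^2(1-1/t_{\rm rel})^k$ in absolute value. Thus (C2) holds with $\tau=2t_{\rm rel}$.

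We need some standard facts. The operators above are monotone. Every element of $\mathcal A(u)$ is the mean of a measurable selection from $\mathcal A(u;z)$ (Bertsekas, 1973). Convexity and concavity give

$$\operatorname{Gap}(u)\le\max_{u'\in\mathcal U}\langle g,u-u'\rangle\le GD\qquad\text{for }g\in\mathcal A(u).\tag{1}$$

Finally, $\operatorname{Gap}$ is $2G$-Lipschitz.

**First-order methods.** A method knows $\mathcal U,G,D,\tau,T$. It adaptively chooses pairs $(i,u)\in[n]\times\mathcal U$ and receives $f(u;Z_i)$ and an element of $\mathcal A(u;Z_i)$. It may randomize and revisit observations in any order. Its query budget is any finite number independent of the dimension.

### 2.2 Restarted Stochastic Gradient Descent–Ascent (SGDA)

For $c\in\mathcal U$ and $\Lambda>0$, the *population proximal point* $\bar u(c,\Lambda)$ is the unique $\bar u\in\mathcal U$ for which some $\bar g\in\mathcal A(\bar u)$ satisfies

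$$\langle\bar g+\Lambda(\bar u-c),\,u-\bar u\rangle\ge0\qquad\text{for all }u\in\mathcal U.\tag{2}$$

It is the saddle point of the quadratically regularized objective.

**Algorithm 1.** Take $K$ blocks of $m\ge\tau$ consecutive observations, skipping $b-1$ observations between blocks. Put

$$\sigma=\sqrt{\tau/m},\qquad \Lambda_k=(G/D)\,\sigma^{1-k/(K+1)},\qquad I=\lceil4/\sigma^2\rceil.$$

Choose any $c_1\in\mathcal U$. For $k=1,\dots,K$:

1. Start at $u_1=c_k$. For $t=1,\dots,I$, draw $i_t$ uniformly from block $k$, query $g_t\in\mathcal A(u_t;Z_{i_t})$, and set
$$u_{t+1}=\Pi_{\mathcal U}\Big(u_t-\frac{g_t+\Lambda_k(u_t-c_k)}{\Lambda_k(t+1)}\Big).$$
2. Set $\hat u_k=u_{I+1}$ and define $c_{k+1}$ by $\Lambda_{k+1}c_{k+1}=\Lambda_kc_k+(\Lambda_{k+1}-\Lambda_k)\hat u_k$.

Output $\hat u_K$.

The outer loop is recursive regularization (Allen-Zhu, 2018). The following lemma shows that a single phase needs no mixing.

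**Lemma 1 (One block).** Assume (C1) and (C2). Run step 1 with a deterministic center $c\in\mathcal U$ and parameter $\Lambda$. Its output satisfies

$$\mathbb E\|\hat u-\bar u(c,\Lambda)\|\le2G\sigma/\Lambda.$$

## 3 Upper and Lower Bounds for the Duality Gap

Complete proofs are in Appendix A.

### 3.1 Upper bound

**Theorem 2.** Assume (C1), (C2) and $n\ge Km+(K-1)(b-1)$. Algorithm 1 satisfies

$$\mathbb E\operatorname{Gap}(\hat u_K)\le GD\Big[(2K+3)\Big(\frac\tau m\Big)^{\frac K{2K+2}}+(K-1)\beta(b)\Big].$$

If $m<\tau$, every point satisfies this bound by (1).

**Remark (Role of each condition).** Monotonicity of each sample transfers the noise from the iterates to one population point. Condition (C2) controls the noise there. Mixing is needed only when that point is changed using the data, which happens $K-1$ times.

### 3.2 Lower bound

**Theorem 3.** Let $0<\tau\le T$ and $n\le KT$. For every first-order method there is a differentiable instance with $T$-dependent data, satisfying (C1) and (C2), on which

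$$\mathbb E\operatorname{Gap}(\hat u)\ge\frac{GD}{256}\max\Big\{2^{-K}\Big(\frac\tau T\Big)^{\frac K{2K+2}},\ \sqrt{\frac\tau{KT}}\Big\}.$$

If $T\ge2$ and $n\le KT/4$, half of this bound holds with data from a stationary, reversible, finite Markov chain of mixing time at most $T$.

*Proof sketch.* The trajectory contains at most $K$ distinct labels.

*Step 1 (errors indexed by subsets).* Each set $s$ of labels has a strategy at distance $\rho^{|s|}$ from an almost optimal point. Each of these strategies has a counter-strategy with payoff $\alpha=\rho^K$, so the gradients stay bounded.

*Step 2 (corrections create new errors).* A new label $\ell$ reveals the counter-strategy only up to a tilt of order $\rho$. Responding to the tilted version leads to the strategy for $s\cup\{\ell\}$. All oracle answers stay in the span of strategies with observed labels, and this span contains no good point.

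*Step 3 (small variance).* The tilt costs gradient noise of order $\alpha\rho=\rho^{K+1}$. Equating this with $\sqrt{\tau/T}$ gives the exponent.

### 3.3 Optimal rates

**Theorem 4 (Exact exponent).** Let $0<\tau\le T$, $T\ge2K$ and $(K-\frac12)T\le n\le KT$. The minimax expected gap $\mathfrak M$ of first-order methods on $T$-dependent instances satisfying (C1) and (C2) obeys

$$2^{-K-8}\ \le\ \frac{\mathfrak M}{GD\,(\tau/T)^{K/(2K+2)}}\ \le\ 10K^{3/2}.$$

**Theorem 5 (Sample complexity).** Let $R=GD/\epsilon\ge2^{10}$. There are universal constants $c,C>0$ such that the following hold.

(i) For $1\le\tau\le T$, the least $n$ at which a first-order method guarantees expected gap $\epsilon$ under (C1)–(C3) satisfies

$$c\big(\tau R^2+\min\{T,\tau R^4\}\big)\ \le\ n\ \le\ C\min\big\{\tau R^4,\ \tau R^2\log^3R+T\log^2R\big\}.$$

(ii) Let $A_K$ be the infimum of those $A\ge1$ for which $\lceil A\tau R^2\rceil+(K-1)T$ observations suffice on $T$-dependent data, for all $1\le\tau\le T$. Then

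$$c\,16^{-K}R^{2/K}\le A_K\le CK^3R^{2/K}.$$

In particular, $A_K$ can be polylogarithmic in $R$ only if $K=\Omega(\sqrt{\log R})$.

## 4 Conclusion and Limitations

Up to logarithms, the covariance factor sets the leading cost of convex–concave learning and the mixing time is an additive cost. On short trajectories, each additional mixing time improves the exponent by an amount that we determined exactly.

**Implications for policy evaluation.** With bounded rewards and linear features, the bi-conjugate Bellman loss for a fixed policy satisfies (C1) on bounded parameter sets. Theorem 5 therefore applies to one stationary trajectory, with no lower bound on the feature covariance. The second upper bound in Theorem 5(i) uses only $O(R^2\log^3R)$ gradient evaluations.

**Limitations and future work.** We do not determine the logarithmic factors. On $T$-dependent data, the number of mixing times needed for a polylogarithmic $A_K$ lies between order $\sqrt{\log R}$ and order $\log R$. The lower bound concerns first-order methods in high dimension, and does not cover estimators given a full description of each loss. It is sharp for the class defined by (C2). Its sharpness for the smaller class defined by a spectral gap remains open.

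## References

- Z. Allen-Zhu (2018). How to make the gradients small stochastically. *NeurIPS*.
- R. Bassily, C. Guzmán, M. Menart (2023). Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap. *COLT*.
- D. Bertsekas (1973). Stochastic optimization problems with nondifferentiable cost functionals. *J. Optim. Theory Appl.*
- A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov, E. Moulines (2023). First order methods with Markovian noise: from acceleration to variational inequalities. arXiv:2305.15938.
- L. Chen, L. Luo (2024). Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *JMLR*.
- J. Duchi, A. Agarwal, M. Johansson, M. Jordan (2012). Ergodic mirror descent. arXiv:1105.4681.
- V. Feldman (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*.
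- D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth (2019). The complexity of making the gradient small in stochastic convex optimization. *COLT*.
- E. H. Kang, K. Jang (2025). Statistical complexity of soft Bellman residual minimization. arXiv:2508.18741.
- D. Levin, Y. Peres (2017). *Markov Chains and Mixing Times*, 2nd ed. AMS.
- P. Wang, Y. Lei, Y. Ying, D.-X. Zhou (2022). Stability and generalization for Markov chain stochastic gradient methods. arXiv:2209.08005.
- Y. Wang, W. Chen, Y. Liu, Z.-M. Ma, T.-Y. Liu (2017). Finite sample analysis of the GTD policy evaluation algorithms in Markov setting. *NeurIPS*.
- B. Woodworth, N. Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- B. Yu (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*
- I. Ziemann, S. Tu, G. Pappas, N. Matni (2024). Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928.

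## Appendix A Technical Proofs

### A.1 Proof of the upper bound

**Proof of Lemma 1.** Let $(\bar u,\bar g)$ satisfy (2). Let $(\tilde u,\tilde g)$ satisfy the same condition for the empirical objective of the block.

*Statistical error.* Write $\bar g=\mathbb E_\pi g$ with $g(z)\in\mathcal A(\bar u;z)$. Let $\hat g$ be the block average of $g(Z_i)$, which belongs to the empirical operator at $\bar u$. Adding the two optimality conditions and then using empirical monotonicity gives

$$\Lambda\|\tilde u-\bar u\|^2\le\langle\bar g-\tilde g,\tilde u-\bar u\rangle\le\langle\bar g-\hat g,\tilde u-\bar u\rangle.$$

The point $\bar u$ is deterministic, so (C2) gives $\mathbb E\|\hat g-\bar g\|^2\le G^2\sigma^2$. Hence $\mathbb E\|\tilde u-\bar u\|\le G\sigma/\Lambda$.

*Optimization error.* Condition on the block. Induction gives $\|u_t-c\|\le G/\Lambda$, so $\|g_t+\Lambda(u_t-c)\|\le2G$. The conditional mean of $g_t$ belongs to the empirical operator at $u_t$. By monotonicity and the optimality of $\tilde u$, the numbers $a_t=\mathbb E\|u_t-\tilde u\|^2$ satisfy

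$$a_{t+1}\le\frac{t-1}{t+1}a_t+\frac{4G^2}{\Lambda^2(t+1)^2}.$$

Multiply by $t(t+1)$ and sum. This gives $a_{I+1}\le4G^2/(\Lambda^2(I+1))\le G^2\sigma^2/\Lambda^2$. Adding the two errors proves the lemma. ∎

**Proof of Theorem 2.** Applying the definition of $\beta$ successively shows that the joint law of the blocks is within $(K-1)\beta(b)$ of the product of their laws. Since $0\le\operatorname{Gap}\le GD$, it remains to treat independent blocks.

Put $\bar u_k=\bar u(c_k,\Lambda_k)$ and $r_k=\Lambda_k(c_k-\bar u_k)$. By (2) and monotonicity, $\langle r_k-r_{k-1},\bar u_k-\bar u_{k-1}\rangle\ge0$. The update of the centers gives

$$(r_k-r_{k-1})+\Lambda_k(\bar u_k-\bar u_{k-1})=(\Lambda_k-\Lambda_{k-1})(\hat u_{k-1}-\bar u_{k-1}).$$

Therefore $\|r_k-r_{k-1}\|\le\Lambda_k\|\hat u_{k-1}-\bar u_{k-1}\|$. Also $\|r_1\|\le\Lambda_1D$, and (1) and (2) give $\operatorname{Gap}(\bar u_K)\le D\|r_K\|$. Applying Lemma 1 conditionally on the earlier phases yields

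$$\mathbb E\operatorname{Gap}(\hat u_K)\le\Lambda_1D^2+2GD\sigma\sum_{k=2}^K\frac{\Lambda_k}{\Lambda_{k-1}}+\frac{4G^2\sigma}{\Lambda_K}=(2K+3)GD\,\sigma^{K/(K+1)}.\qquad∎$$

### A.2 Supporting Lemmas for proving Theorem 3

**Proposition 6 (Hard family).** Let $K\ge1$ and $0<\sigma\le1$. There exist $N>K$, $\delta>0$ and differentiable convex–concave functions $f_1,\dots,f_N$ on a Euclidean space $\mathbb X\times\mathbb Y$ with the following properties. Let $\mathcal U_0$ be the product of the two centered balls of radius 2, and let $\ell$ be uniform on $[N]$. For each $K$-element set $S\subseteq[N]$ there is a subspace $\mathbb X_S\times\mathbb Y_S$, with orthogonal projection $P_S$, such that:

(a) At every point of $\mathcal U_0$, $\|\nabla f_\ell\|\le3$ and $\mathbb E_\ell\|\nabla f_\ell-\mathbb E_\ell\nabla f_\ell\|^2\le\sigma^2$.

(b) If $\ell\in S$ and $\|u-P_Su\|\le\delta$, then $f_\ell(u)=f_\ell(P_Su)$.

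(c) Every $u\in\mathcal U_0$ with $u=P_Su$ satisfies

$$\operatorname{Gap}(u)\ge\max\Big\{\frac{\sigma^{K/(K+1)}}{12\cdot2^K},\ \frac\sigma{2\sqrt K}\Big\}.$$

We construct one family for each term in (c) and use the family with the larger bound. We also write $P_S$ for the projection on either factor. Throughout, $o(1)$ refers to $N\to\infty$ with $K,\sigma$ fixed, uniformly over $S$ and $\mathcal U_0$.

**Lemma 7 (Projection).** Let $e,x_1,x_2,\dots$ be orthonormal, and let $A_i=e+d_ix_i$ with $d_i>0$. Let $P$ project onto $\operatorname{span}\{A_i:i\in J\}$ for a finite set $J$. For $j\notin J$,

$$PA_j=Pe=\sum_{i\in J}\omega_iA_i,\qquad \omega_i=\frac{d_i^{-2}}{1+\sum_{k\in J}d_k^{-2}}.$$

In particular, the weights are nonnegative and their sum is less than 1.

*Proof.* The vectors $A_j$, $e$ and $\sum_i\omega_iA_i$ all have inner product 1 with every $A_k$, $k\in J$. ∎

**The linear family.** Take orthonormal $x_0,\dots,x_N$ and set

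$$f_\ell(w,v)=-\frac\sigma{\sqrt{3K}}\langle x_0+\sqrt{3K}x_\ell,w\rangle.$$

Let $\mathbb X_S$ be the span of the gradients with $\ell\in S$, and let $\mathbb Y_S=\mathbb Y=\mathbb R$. Properties (a) and (b) are immediate. Lemma 7 gives $\|P_Sx_0\|^2=1/4$, so $\langle x_0,w\rangle\le1$ for $w\in\mathbb X_S$ with $\|w\|\le2$. Comparing with $w=2x_0$ shows that the gap is at least $\sigma/\sqrt{3K}-o(1)\ge\sigma/(2\sqrt K)$ for large $N$.

**The main family.** Put $M=2^K$ and

$$\rho=\Big(\frac\sigma{\sqrt{32M}}\Big)^{\frac1{K+1}},\quad \theta=\sqrt{8M}\,\rho,\quad \alpha=\rho^K,\quad \mu=\frac\alpha{\sqrt M},\quad \gamma=\frac\alpha{4M},\quad \kappa=\frac\mu4.$$

These choices give $2\alpha\theta=\sigma$ and $2\alpha\rho^2=\theta^2\gamma$. If $\theta>1$, then $\sigma^{1/(K+1)}>(8M)^{-1/2}$ and the second term in (c) is the larger one. We may therefore assume $\theta\le1$, which implies $\rho\le1/4$.

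Let $s,t$ range over subsets of $[N]$ with between 1 and $K$ elements. Give $\mathbb X$ the orthonormal basis $\{x_0\}\cup\{x_s\}$. Give $\mathbb Y$ the orthonormal basis $\{e_t\}\cup\{y_{t,j}:j\notin t\}$. Define the *atoms*

$$X_s=x_0+\rho^{|s|}x_s,\qquad Y_{t,j}=e_t+\theta y_{t,j}.$$

Given $S$, call $X_s$ *seen* if $s\subseteq S$. Call $Y_{t,j}$ *seen* if $t\cup\{j\}\subseteq S$. Let $\mathbb X_S$ and $\mathbb Y_S$ be the spans of the seen atoms. Lemma 7 applies to the primal atoms, and separately to the dual atoms for each $t$.

The vectors $X_s$ are linearly independent. Define linear maps on their span as follows, with the convention $y_{\emptyset,j}=0$:

$$BX_s=\alpha e_s-\frac{\alpha\rho^2}\theta\sum_{j\in s}y_{s\setminus\{j\},j},$$

$$B_\ell X_s=\begin{cases}BX_s+\alpha\theta\,y_{s,\ell},&\ell\notin s,\\ -\dfrac{\alpha\rho^2}\theta(1+\theta^2)\,y_{s\setminus\{\ell\},\ell},&\ell\in s.\end{cases}$$

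All these vectors have norm at most 1. Direct substitution gives

$$\langle B_\ell X_s,Y_{t,j}\rangle=\alpha\,\mathbf 1_{\ell\notin t}\,(1+\theta^2\mathbf 1_{j=\ell})\,(\mathbf 1_{s=t}-\rho^2\mathbf 1_{s=t\cup\{j\}}).\tag{3}$$

Call $x_0$ and the $X_s$ the primal *test vectors*. Call the $e_t$ and $Y_{t,j}$ the dual test vectors. We use four compact convex sets, each containing 0:

- $\mathcal C$ is the convex hull of 0 and all the $X_s$.
- $\mathcal G$ consists of those $g\in\mathbb Y$ with $\|g\|\le1$ and $|\langle g,A\rangle|\le\gamma$ for every dual test vector $A$.
- $\mathcal N\subset\mathbb X$ and $\mathcal N'\subset\mathbb Y$ consist of those $h$ with $|\langle h,A\rangle|\le\eta$ for every test vector of the respective space.

Choose $\eta>0$ so small that $\mathcal N$ and $\mathcal N'$ lie in the centered balls of radius $1/N$. Then $\chi(r)=\max_{h\in\mathcal N'}\langle h,r\rangle$ is convex, nonnegative and $1/N$-Lipschitz.

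Let $H$ be the Huber function, equal to $\|x\|^2/(2\kappa)$ when $\|x\|\le\kappa$ and to $\|x\|-\kappa/2$ otherwise. Define

$$f_\ell(w,v)=-\mu\langle X_{\{\ell\}},w\rangle+\min_{\substack{a\in\mathcal C,\ g\in\mathcal G,\ h\in\mathcal N\\ r=B_\ell a-g}}\Big[H(w-a-h)+\langle v,r\rangle+\frac\kappa2\|r\|^2+\chi(r)\Big].\tag{4}$$

This function is convex in $w$, as a partial minimum of a jointly convex function. It is concave in $v$, as a minimum of affine functions.

**Lemma 8 (Variance).** Each $f_\ell$ is differentiable, and (a) holds for large $N$.

*Proof.* Fix $(w,v)$. Consider the minimization in (4) for two linear maps $B^\circ$ and $B^\circ+\Delta$. Let $(a,g,h)$ and $(a',g',h')$ be respective minimizers, with residuals $r,r'$. Put

$$q=\nabla H(w-a-h),\qquad q'=\nabla H(w-a'-h'),\qquad k=a'+h'-a-h.$$

Testing each optimality condition at the other minimizer gives

$$-\langle q,k\rangle+\langle v+\kappa r,\ r'-\Delta a'-r\rangle+\chi(r'-\Delta a')-\chi(r)\ge0,$$

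$$\langle q',k\rangle+\langle v+\kappa r',\ r+\Delta a-r'\rangle+\chi(r+\Delta a)-\chi(r')\ge0.$$

Since $H$ is convex and $1/\kappa$-smooth, $\langle q'-q,k\rangle\le-\kappa\|q'-q\|^2$. Add the two inequalities and use $2\langle r'-r,\Delta a\rangle\le\|r'-r\|^2+\|\Delta a\|^2$. The result is

$$\|q'-q\|^2+\|r'-r\|^2\le\|\Delta a\|^2+\frac2\kappa\Big[\langle v+\kappa r,\Delta(a-a')\rangle+\frac{\|\Delta a\|+\|\Delta a'\|}N\Big].\tag{5}$$

Taking $\Delta=0$ shows that all minimizers in (4) give the same pair $(q_\ell,r_\ell)$. By Danskin's theorem, $f_\ell$ is differentiable with gradient $(q_\ell-\mu X_{\{\ell\}},r_\ell)$. Each component has norm at most 2, so $\|\nabla f_\ell\|\le3$.

Now let $(w,v)\in\mathcal U_0$, $B^\circ=B$ and $\Delta=\Delta_\ell:=B_\ell-B$. The reference quantities $a,q,r$ do not depend on $\ell$. We have $\|\Delta_\ell X_s\|=\alpha\theta$ for $\ell\notin s$, and $\|\Delta_\ell X_s\|\le2$ always. By convexity,

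$$\mathbb E_\ell\|\Delta_\ell a\|^2\le\alpha^2\theta^2+4K/N.$$

Let $Q_\ell$ project onto the coordinates $e_t$ with $\ell\in t$ and $y_{t,j}$ with $\ell\in t\cup\{j\}$. The range of $\Delta_\ell$ lies in these coordinates. Each coordinate involves at most $K+1$ labels, and $\|v+\kappa r\|\le3$. Hence

$$\mathbb E_\ell|\langle v+\kappa r,\Delta_\ell(a-a')\rangle|\le4\,\mathbb E_\ell\|Q_\ell(v+\kappa r)\|\le12\sqrt{(K+1)/N}.$$

By (5), the root mean square distance from $\nabla f_\ell$ to the fixed vector $(q-\mu x_0,r)$ is at most $\alpha\theta+\mu\rho+o(1)$. Since $\mu\rho<\alpha\theta$, this is at most $\sigma$ for large $N$. ∎

**Lemma 9 (Closure under projection).** Let $\ell\in S$, $a\in\mathcal C$ and $g\in\mathcal G$. Then $P_Sa\in\mathcal C$, and some $g'\in\mathcal G$ satisfies

$$B_\ell P_Sa-g'=P_S(B_\ell a-g).$$

*Proof.* Lemma 7 gives $P_Sa=\sum_{s\subseteq S}c_sX_s$ with $c_s\ge0$ and $\sum_sc_s\le1$. Put $r_0=B_\ell P_Sa$.

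We first show that $P_SB_\ell a=P_Sr_0$. By linearity, it suffices to take an unseen atom $a=X_s$ and test against a seen $Y_{t,j}$. By (3), the left side gives zero. The right side gives a multiple of $\omega_t-\rho^2\omega_{t\cup\{j\}}$, which vanishes because $\omega_t$ is proportional to $\rho^{-2|t|}$.

Thus $g'=r_0+P_S(g-r_0)$ satisfies the required identity. It remains to show that $g'\in\mathcal G$. By the definition of $B_\ell$,

$$g'=\sum_{\text{seen }(t,j)}\big(\lambda_{t,j}Y_{t,j}-\zeta_{t,j}y_{t,j}\big)$$

for some real $\lambda_{t,j}$, where

$$0\le\zeta_{t,j}\le\frac{2\alpha\rho^2}\theta c_{t\cup\{j\}}=\theta\gamma\,c_{t\cup\{j\}}.$$

For a seen atom, $\langle g',Y_{t,j}\rangle=\langle g,Y_{t,j}\rangle\in[-\gamma,\gamma]$. Fix $t$, and let $J$ be its number of seen atoms. Summing over these atoms gives

$$(J+\theta^2)\langle g',e_t\rangle=\sum_j\langle g,Y_{t,j}\rangle+\theta\sum_j\zeta_{t,j}.$$

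The right side has absolute value at most $(J+\theta^2)\gamma$, so $|\langle g',e_t\rangle|\le\gamma$. For an unseen atom, $\langle g',Y_{t,j}\rangle=\langle g',e_t\rangle$. All test constraints therefore hold.

Finally, $g'$ has at most $M$ nonzero $e$-coordinates, each at most $\gamma$ in absolute value. It has at most $KM$ nonzero $y$-coordinates, each at most $2\gamma/\theta$ in absolute value. Since $\gamma\le\gamma/\theta\le1/(4M)$, we get $\|g'\|^2\le(1+4K)/(16M)\le1$. ∎

**Lemma 10 (Flatness).** Property (b) holds for some $\delta>0$.

*Proof.* We first choose $\delta$ so that, for every $S$,

$$h\in\mathcal N,\quad P_Sk=0,\quad\|k\|\le\delta\quad\Longrightarrow\quad P_Sh+k\in\mathcal N,\tag{6}$$

and likewise for $\mathcal N'$. The inner product with a seen atom is unchanged by this operation. For any other test vector $A$, Lemma 7 bounds $|\langle P_Sh,A\rangle|$ by $\eta$ times a constant less than 1. There are finitely many pairs $(S,A)$, so such a $\delta$ exists.

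Let $\psi(u)$ be the minimum in (4). Let $\psi_S(u)$ be the same minimum restricted to $a,h\in\mathbb X_S$ and $r\in\mathbb Y_S$. We claim that $\psi(u)=\psi_S(P_Su)$ whenever $\|u-P_Su\|\le\delta$.

For the inequality $\ge$, replace a feasible $(a,h,r)$ by $(P_Sa,P_Sh,P_Sr)$ and $u$ by $P_Su$. The new triple is feasible by Lemma 9 and (6). The Huber and quadratic terms do not increase. By (6), $P_Sh'-(v-P_Sv)\in\mathcal N'$ for every $h'\in\mathcal N'$. Hence

$$\langle v,r\rangle+\chi(r)\ge\langle P_Sv,P_Sr\rangle+\chi(P_Sr).$$

For the inequality $\le$, take a restricted minimizer at $P_Su$ and replace $h$ by $h+w-P_Sw$. This is feasible by (6) and has the same value at $u$.

The linear term in (4) depends only on $P_Sw$ because $\ell\in S$. This proves (b). ∎

**Lemma 11 (No good point is seen).** For large $N$, every $(w,v)\in\mathcal U_0$ with $w\in\mathbb X_S$ has gap at least $\mu/2\ge\sigma^{K/(K+1)}/(12M)$.

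*Proof.* Let $w^\star=N^{-1}\sum_jX_{\{j\}}$. Then $\|B_\ell w^\star\|\le\sqrt{2/N}$. Choosing $a=w^\star$ and $g=h=0$ in (4) gives $F(w^\star,v)\le-\mu+o(1)$.

Next define, with sums over nonempty sets,

$$v_S=M^{-1/2}\sum_{t\subseteq S}e_t,\qquad \phi=\sum_{s\subseteq S}\rho^{-|s|}x_s.$$

Then $\|v_S\|\le1$, $\mu\|\phi\|\le1$, and $\langle\phi,w\rangle=\langle x_0,w\rangle$ for $w\in\mathbb X_S$. For $\ell\notin S$ and any feasible point in (4),

$$\langle v_S,r\rangle\ge\mu\langle\phi,a\rangle-\sqrt M\gamma\ge\mu\langle x_0,w\rangle-\|w-a\|-\mu/4.$$

Also $H(w-a-h)\ge\|w-a\|-1/N-\mu/8$ and $\langle X_{\{\ell\}},w\rangle=\langle x_0,w\rangle$. Thus $f_\ell(w,v_S)\ge-3\mu/8-1/N$.

The labels in $S$ have total probability $K/N$, and $f_\ell$ is bounded by a universal constant on $\mathcal U_0$. Therefore

$$\operatorname{Gap}(w,v)\ge F(w,v_S)-F(w^\star,v)\ge5\mu/8-o(1).$$

The last inequality in the statement follows from $2\sqrt{32}<12$. ∎

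Lemmas 8, 10 and 11 complete the proof of Proposition 6.

### A.3 Proofs of the main results

**Proof of Theorem 3.** Apply Proposition 6 with $\sigma=\sqrt{\tau/T}$. Draw independent uniform labels and repeat each one $T$ times. The data are $T$-dependent, and every gradient covariance sum is at most $T\sigma^2=\tau$. The first $n$ observations use at most $K$ labels.

Let $O$ consist of two independent, uniformly random linear isometries from $\mathbb X$ and $\mathbb Y$ into $\mathbb R^d$. Use the losses $u\mapsto f_\ell(O^\top u)$ on the product of two balls of radius 2. The gradient bounds are preserved, and the gap at $u$ equals the original gap at $O^\top u$.

Condition on the labels, and choose a $K$-set $S$ containing them. Condition also on $OP_S$ and on the method's randomness. Consider the ideal run in which queries are answered using $u\mapsto f_\ell(P_SO^\top u)$. Its queries and output are determined by what we have conditioned on.

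In each factor, the remaining part of $O$ is a uniform isometry into the orthogonal complement of the revealed part. Let $d_0=\max\{\dim\mathbb X,\dim\mathbb Y\}$. Each ideal query or output $u$ then satisfies

$$\mathbb E\|O^\top u-P_SO^\top u\|^2\le\frac{8d_0}{d-d_0}.$$

Fix $0<\delta'<\delta$. The query budget does not depend on $d$. For large $d$, all these norms are therefore below $\delta'$ with probability at least $0.9$.

On this event, (b) shows that the real and ideal losses agree in a neighborhood of every query. By induction, the two runs coincide. If $\delta'$ is small enough, the output has at least $0.99$ times the gap in (c). Averaging over $O$ gives one fixed embedding with expected gap at least $0.89$ times that bound.

Finally, rescale each loss to $u\mapsto(GD/18)f(6u/D)$ and the domain by $D/6$. Conditions (C1) and (C2) hold, and $0.89/(18\cdot12)\ge1/256$.

For the Markov statement, start from a uniform label and resample it with probability $2/T$ at each step. This chain is stationary and reversible. Its distance from stationarity after $T$ steps is at most $e^{-2}<1/4$. Its covariance sums are at most

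$$\sigma^2\sum_{k\in\mathbb Z}(1-2/T)^{|k|}\le T\sigma^2.$$

If $n\le KT/4$, the expected number of resamplings is at most $K/2$. With probability at least $1/2$, at most $K$ labels occur. Apply the preceding argument on this event. ∎

**Proof of Theorem 4.** The lower bound is Theorem 3. For the upper bound, apply Theorem 2 with $b=T$ and $m=\lfloor T/(2K)\rfloor\ge T/(4K)$, and use $(2K+3)\sqrt{4K}\le10K^{3/2}$. ∎

**Proof of Theorem 5.** *Upper bounds.* Take $m=\lceil\tau((4K+6)R)^{2+2/K}\rceil$. The first term in Theorem 2 is then at most $\epsilon/2$, and $Km=O(K^3\tau R^{2+2/K})$.

Choosing $b=T$ proves the upper bound in (ii). For (i), choose either $K=1$, or $K=\lceil\log R\rceil$ with $b=T\lceil\log_2(2KR)\rceil$.

*Lower bound in (i).* Suppose $n$ observations suffice. For $T'\le T$, every $T'$-dependent sequence satisfies (C3). Apply the second term of Theorem 3 with $T'=\lceil\tau\rceil$ and $K=\max\{1,\lceil n/T'\rceil\}$. It gives $n+2\tau\ge2^{-16}\tau R^2$, so $n\ge2^{-17}\tau R^2\ge\tau$.

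If also $n\le T$, apply the first term with $T'=n$ and $K=1$. It gives $1/R\ge2^{-9}(\tau/n)^{1/4}$, so $n\ge2^{-36}\tau R^4$.

*Lower bound in (ii).* For an admissible $A$, take $\tau=1$ and $T=\lceil AR^2\rceil\le2AR^2$. Then $n=KT$ observations suffice, and Theorem 3 gives

$$1/R\ge2^{-K-8}(2AR^2)^{-K/(2K+2)}.$$

Raising this to the power $(2K+2)/K\le4$ yields $A\ge2^{-4K-33}R^{2/K}$. ∎

## Appendix B Related Works

**The one-point comparison.** Kang and Jang (2025) separate SGDA's optimization error, which requires no independence, from a statistical error controlled at one population optimum. Lemma 1 follows that division. Their geometry lets one comparison suffice. Without that geometry, the comparison point must be moved using the data, and Theorems 2 and 3 give the price of doing so.

**Recursive regularization.** The technique is due to Allen-Zhu (2018), and Foster et al. (2019) used it to study sample complexity. Chen and Luo (2024) and Bassily et al. (2023) adapted it to minimax problems with independent data. Our upper bound combines it with blocking (Yu, 1994) and tunes the regularization to the number of available blocks.

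**Optimization with dependent data.** Duchi et al. (2012) and Beznosikov et al. (2023) use mixing to control the bias of gradients at data-dependent iterates. The latter require monotonicity only of the mean operator, whereas our upper bound uses it for each sample. P. Wang et al. (2022) study Markovian update indices on an independent dataset, which is a different source of dependence.

**Lower-bound constructions.** Associating directions with subsets of the data appears in Feldman (2016). Hiding directions by random embeddings and locally flat losses follows Woodworth and Srebro (2016). The new ingredient is the game (4), whose coupled atoms keep every oracle answer in a subspace with large gap while the gradient variance stays small at every point.
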